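# Joint Sub-Band, Power and Phase Design for One-Bit Aggregation With a Reconfigurable Intelligent Surface: Exact Large-System Limits Under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*— In one-bit federated edge learning over OFDMA, $K$ devices are assigned to $M$ sub-bands, and one configuration of an $L$-element reconfigurable intelligent surface (RIS) must serve them all. This mixed-integer design problem is usually treated by alternating optimization (AO), and its optimal value has been unknown. We determine that value for independent Rayleigh cascaded channels without direct links, as $K\to\infty$ with $M\ge K$ and $K\ln M/L\to r\in(0,\infty)$. For equal path losses, we obtain the optimum over device selection, assignment, power and phases at every signal-to-noise ratio (SNR). With all devices active, AO started from equal powers and channel-independent phases stays strictly below the optimum for any fixed number of sweeps, even if each subproblem is solved exactly. The loss is 2.1 dB near $r=0.6$. For finitely many classes of unequal devices, we treat the weighted sum of channel amplitudes, which is the low-SNR form of the learning objective. Its optimum is the minimum of an explicit functional over nondecreasing sequences. The infimum over all sequences is exactly the limit for adaptive schemes that estimate only few links in detail, whatever their computing power. A one-pass algorithm approaches this second limit with $2KM+KL$ noiseless pilots. For equal path losses and a suitably tapered power allocation, the same algorithm approaches the global optimum of the low-SNR objective with all devices active.**

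***Index Terms*— Federated edge learning, SignSGD, reconfigurable intelligent surface, sub-band assignment, alternating optimization, large-system analysis.**

## I. Introduction

Federated edge learning (FEEL) trains a model on data that remain on wireless devices, and the uplink is often its bottleneck. SignSGD with majority vote [2] reduces each gradient entry to one bit, but channel errors then corrupt the vote. Li, Wang, Zhang and Wu [1] proposed to protect these bits with a reconfigurable intelligent surface (RIS) under orthogonal frequency division multiple access (OFDMA). They condensed the effect of the channel on their convergence bound into one factor. They then reduced this factor by alternating optimization (AO) over the sub-band assignment, the powers and the RIS phases.

The difficulty of this design comes from the fact that one phase vector acts on every sub-band. A good assignment must select channels that are strong and that can also be served by the same phases. How much such a selection can gain is unknown, and so is the part of that gain that AO finds.

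### A. State-of-the-Art

For a single user, an RIS with $L$ elements gives a power gain of order $L^2$ [3]. Joint resource allocation and phase design for OFDMA was formulated in [4] and treated by AO. Designs for over-the-air FEEL [5], [6] likewise rely on local or sampling methods, without a guarantee on the distance to the optimum. Scaling laws for RIS-assisted OFDMA are available when the surface is configured at random and the best of many users is scheduled [7], [8]. There the phases are not adapted to the selected channels. We know of no earlier exact asymptotic value for the joint problem, or for the output of AO.

The closest precedents are in probability. For the largest-average submatrix of a Gaussian matrix, Gamarnik and Li [9] showed that alternating maximization is beaten by an incremental greedy rule, which in turn falls short of the optimum. Sharp bounds for online algorithms were given in [10]. Our functional is a Parisi-type recursion, and our upper bound on the optimum follows the argument for the generalized random energy model [11]. The principle that removing a monotonicity constraint from such a functional gives an algorithmic threshold is due to El Alaoui, Montanari and Sellke [12]. A related query threshold on trees appears in [13]. None of these results covers the present model.

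### B. Motivations and Contributions

We ask how well the design problem of [1] can be solved, and what channel knowledge this requires. All results assume independent Rayleigh cascaded channels, no direct links, and the limit $K\to\infty$, $K\ln M/L\to r$.

- We find the optimal weighted sum of channel amplitudes for finitely many device classes (Theorem 1). For equal path losses, we find the optimal convergence factor of [1] at every SNR (Theorem 2).
- For equal path losses and a fixed active set, we find the value of AO after any fixed number of sweeps from an uninformed start. It is strictly suboptimal for every $r$ (Theorem 3).
- We find the best weighted sum achievable with sparse adaptive channel sounding, and approach it with a one-pass algorithm (Theorem 4). The converse needs no complexity assumption.
- For equal path losses and the low-SNR objective, we show that unequal powers let the one-pass algorithm approach the global optimum (Theorem 5).

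Section II gives the models, Section III the optimum, and Section IV the algorithmic results. Section V evaluates the formulas and Section VI concludes.

*Notations:* $Z\sim\mathcal{CN}(0,1)$ and $\mathbf Z\sim\mathcal{CN}(\mathbf 0,\mathbf I_L)$. $D(\cdot\|\cdot)$ is relative entropy in nats, and $o_P(1)$ is a term that vanishes in probability. For $\mathbf x\in\mathbb R^K$ we put $\|\mathbf x\|_K^2=\frac1K\sum_kx_k^2$. We write $\mathbf x\approx\mathbf x'$ if $\|\mathbf x-\mathbf x'\|_K=o_P(1)$, where a scalar stands for a constant vector.

## II. Learning and Communication Models

### A. SignSGD-Based Learning Model

Each of $K_c\le K$ active devices sends its gradient signs by BPSK, and the base station (BS) takes a majority vote. Device $k$ has power $p_k$ and effective channel $h_k$, and the noise variance is $\sigma^2$. Its bit error rate is $(1-\Xi_k)/2$, where $\Xi_k=\operatorname{erf}(\sqrt{p_k}|h_k|/\sigma)$. The convergence bound in [1, Theorem 2] depends on the radio design only through

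$$b_{\rm RIS}=\frac{\sqrt{K_c}}{\sum_{k\text{ active}}\Xi_k}.\tag{1}$$

The design problem of [1], which we call $(\mathcal P_0)$, minimizes (1) over the active set, the assignment, the phases, and the powers with $\sum_kp_k\le P$.

### B. RIS-Assisted Communication Model

An assignment is an injective map $\pi$ from the $K$ devices to the $M$ sub-bands. A pair $e=(k,m)$ is a *link*. The RIS uses one vector $\boldsymbol\phi\in\mathbb C^L$ with $|\phi_l|=1$ on all sub-bands, and

$$h_k=\sqrt{\beta_k}\,\boldsymbol\phi^H\mathbf a_{k,\pi(k)}.$$

Here $\beta_k$ is a path gain and $\mathbf a_{k,m}\in\mathbb C^L$ is the cascaded channel. We use the normalized amplitudes

$$y_e=\frac{\sqrt K}{L}\,|\boldsymbol\phi^H\mathbf a_e|,\qquad y_k=y_{(k,\pi(k))}.$$

## III. Problem Formulation and Analysis of the Optimum

### A. Assumptions and Preliminaries

The following assumptions hold throughout.

*Assumption 1 (Fading):* The vectors $\mathbf a_{k,m}$ are independent and $\mathcal{CN}(\mathbf 0,\mathbf I_L)$.

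This is the signal model of [1] with blocked direct links, a rank-one line-of-sight RIS–BS channel, and independent Rayleigh device–RIS channels. The gain of the BS array is included in $\beta_k$.

*Assumption 2 (Large system):* $K\to\infty$, $M\ge K$, and $r_K=K\ln M/L\to r\in(0,\infty)$.

Thus $r$ is the entropy of the assignment per RIS element. Note that $K=o(L)$.

Besides $(\mathcal P_0)$, we study two problems with all devices active:

$$(\mathcal P_1)\quad\max_{\pi,\boldsymbol\phi}\ V=\frac1K\sum_kw_ky_k,\qquad\qquad(\mathcal P_2)\quad\max_{\pi,\boldsymbol\phi,\ \mathbf w\ge0,\ \|\mathbf w\|_K\le1}\ \frac1K\sum_kU(w_ky_k).$$

In $(\mathcal P_1)$, the devices form $J$ groups of size $K/J+O(1)$, and $w_k=W_j$ in group $j$. The *profile* $W_1\ge\dots\ge W_J>0$ is fixed. Values may repeat, so any finite number of classes with rational proportions is covered. With $w_k\propto\sqrt{p_k\beta_k}$, $V$ is proportional to the first-order term of $\sum_k\Xi_k$ at low SNR.

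In $(\mathcal P_2)$, $U$ is a fixed concave, strictly increasing, Lipschitz function on $[0,\infty)$. Suppose that $\beta_k=\beta$, and put

$$w_k^2=Kp_k/P,\qquad\gamma=P\beta L^2/(\sigma^2K^2).$$

Then $\Xi_k=\operatorname{erf}(\sqrt\gamma\,w_ky_k)$. Hence $U(x)=\operatorname{erf}(\sqrt\gamma x)$ gives exactly $(\mathcal P_0)$ with all devices active.

Two functions of $r$ will recur:

$$\mathcal A(r)=\min_{\lambda>0}\frac{r+\ln\mathbb Ee^{\lambda|Z|}}{\lambda},\qquad\mathcal B(r)=\mathbb E\,|\sqrt r+Z|.\tag{2}$$

The minimizer $\lambda^*(r)$ is positive and increases with $r$.

*Lemma 1:* (a) For $0<\epsilon<1$,

$$\mathbb P\Big[(1-\epsilon)\max_{\pi,\boldsymbol\phi}\|\mathbf y\|_K>\mathcal A(r_K)+\epsilon\Big]\le(3/\epsilon)^{2K}e^{-\lambda^*(r_K)\epsilon L}.$$

(b) Let the devices choose in turn. Device $k$ takes the free sub-band that maximizes $|\mathbf u_k^H\mathbf a_{k,m}|$, where the unit vector $\mathbf u_k$ depends only on earlier devices and independent randomness. The maxima $\xi_k$ satisfy $\frac1K\sum_k\mathbb E|\xi_k^2-\ln M|=O(1)$.

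*Proof:* See Appendix A.

For a profile $W$, put $v_j=W_j^2/J$. Given $\boldsymbol\lambda\in(0,\infty)^J$, define $f_J(z)=|z|$ and

$$f_{j-1}(z)=\frac1{\lambda_j}\ln\mathbb E\,e^{\lambda_jf_j(z+\sqrt{v_j}Z)},\qquad\Phi_W(\boldsymbol\lambda)=f_0(0)+\frac rJ\sum_{j=1}^J\frac1{\lambda_j}.\tag{3}$$

Each $f_j$ is convex and 1-Lipschitz.

The associated *tilted chain* has $S_0=0$ and $S_j=S_{j-1}+\sqrt{v_j}Z_j$. Given the past, $Z_j$ has density $e^{\lambda_j(f_j(S_j)-f_{j-1}(S_{j-1}))}$ with respect to $\mathcal{CN}(0,1)$. Let $\mathcal E_j$ be the mean relative entropy of this conditional law with respect to $\mathcal{CN}(0,1)$.

*Lemma 2:* $\Phi_W$ attains its minimum over all $\boldsymbol\lambda$, and also over nondecreasing $\boldsymbol\lambda$. Moreover,

$$\mathbb E|S_J|=f_0(0)+\sum_j\frac{\mathcal E_j}{\lambda_j},\qquad\frac{\partial\Phi_W}{\partial\lambda_j}=\frac{\mathcal E_j-r/J}{\lambda_j^2}.\tag{4}$$

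*Proof:* See Appendix A.

### B. Optimal Assignment and Phases

*Theorem 1 (Global optimum):* The optimal value of $(\mathcal P_1)$ converges in probability to

$$\mathrm{OPT}(W,r)=\min_{0<\lambda_1\le\dots\le\lambda_J}\Phi_W(\boldsymbol\lambda).$$

For unit weights, this equals $\mathcal A(r)$.

*Proof:* See Appendix B.

*Remark 1:* Since $\ln\mathbb Ee^{\lambda|Z|}\le\lambda\sqrt\pi/2+\lambda^2/4$, we have $\mathcal A(r)\le\sqrt\pi/2+\sqrt r$. To leading order, the average of $|\boldsymbol\phi^H\mathbf a_{k,\pi(k)}|$ is therefore at most

$$\frac{\sqrt\pi}2\frac L{\sqrt K}+\sqrt{L\ln M}.$$

The first term is the shared array gain and the second is the frequency diversity gain. At best they add in amplitude.

### C. Optimal Communication-Learning Design

*Theorem 2 (Optimal convergence factor):* The optimal value of $(\mathcal P_2)$ converges in probability to $U(\mathcal A(r))$. For equal path losses and fixed $\gamma>0$, the optimal value $b^*_{\rm RIS}$ of $(\mathcal P_0)$ satisfies

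$$\frac1{\sqrt K\,b^*_{\rm RIS}}\longrightarrow\max_{0<x\le1}\ \sqrt x\,\operatorname{erf}\Big(\frac{\sqrt\gamma\,\mathcal A(xr)}x\Big)\quad\text{in probability}.\tag{5}$$

*Proof:* See Appendix C.

The variable $x$ in (5) is the fraction of active devices.

## IV. Algorithms for Communication-Learning Co-Design

### A. The Value of Alternating Optimization

We analyze AO on $(\mathcal P_2)$ with exact subproblem solutions. It starts from $\mathbf w=1$ and from phases $\boldsymbol\phi^0$ that are independent of the channels. Each *sweep* maximizes globally over $\pi$, then over $\mathbf w$, then over $\boldsymbol\phi$, which is the order in [1, Algorithm 2]. Ties are broken using only the data of the current subproblem.

*Theorem 3 (AO stalls after one sweep):* For every fixed $T\ge1$, the objective after $T$ sweeps converges in probability to $U(\mathcal B(r))$.

*Proof:* See Appendix D.

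*Remark 2:* Theorem 4(c) below shows that $\mathcal B(r)<\mathcal A(r)$ for every $r$. The first phase update fits the RIS to the links just chosen, and almost no unused link can then compete with them. A stopping rule with a fixed relative tolerance therefore halts after the second sweep with probability tending to one. At every SNR, AO needs $(\mathcal A/\mathcal B)^2$ times the power of the optimal design.

### B. Optimal Design With Sparse Channel Sounding

Full channel knowledge takes $KML$ scalar measurements. A *sounding* of link $e$ with a vector $\mathbf x\in\mathbb C^L$ returns $\mathbf x^H\mathbf a_e$ without noise. A *scheme* chooses soundings adaptively and then outputs $(\pi,\boldsymbol\phi)$. It may use randomness and unlimited computation.

*Definition 1:* A scheme is *sparse* if there are deterministic sequences $T=o(L)$ and $H=KM^{o(1)}$ such that at most $H$ links are sounded more than $T$ times.

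A sparse scheme may sound every link $o(L)$ times and estimate $M^{o(1)}$ links per device completely. AO with a fixed number of sweeps is sparse. So is every scheme with $KLM^{o(1)}$ soundings in total, as one sees by taking $T=K$.

Our algorithm is specified by *steering functions*. Let $G_1,\dots,G_J$ be independent $\mathcal{CN}(0,1)$ variables, and let $\varsigma$ be an independent uniform sign. Steering functions are complex-valued functions $b_j=b_j(\varsigma,G_1,\dots,G_{j-1})$ with $\mathbb E|b_j|^2=r/J$.

**Algorithm 1** One-Pass Assignment and Phase Design.

1. Draw independent uniform signs $\varsigma_1,\dots,\varsigma_L$.
2. For $j=1,\dots,J$:
   - Let $\mathbf b_j$ have entries $b_j(\varsigma_l,G_{1,l},\dots,G_{j-1,l})$. Put $\mathbf u=\mathbf b_j/\|\mathbf b_j\|$, or any unit vector if $\mathbf b_j=\mathbf 0$.
   - For each device $k$ of group $j$, sound its free sub-bands with $\mathbf u$ and assign it the strongest. Estimate the chosen vector $\mathbf a_k$ completely. Choose $|\omega_k|=1$ so that $\omega_k\mathbf u^H\mathbf a_k\ge0$.
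   - Put $\mathbf X_j=\sqrt{J/K}\sum_{k\in\text{group }j}\omega_k\mathbf a_k$ and $\mathbf G_j=(\mathbf I-\mathbf u\mathbf u^H)\mathbf X_j+\zeta_j\mathbf u$, with a fresh $\zeta_j\sim\mathcal{CN}(0,1)$.
3. Output the assignment and the entrywise phases of $\sum_jW_j\mathbf X_j$.

*Lemma 3:* (a) For any steering functions, Algorithm 1 achieves

$$V\ge\mathbb E\Big|\sum_j\sqrt{v_j}\,(G_j+b_j)\Big|-o_P(1).\tag{6}$$

(b) Suppose that a tilted chain has $\mathcal E_j\le r/J$ for all $j$. Then there are steering functions for which the expectation in (6) is at least $\mathbb E|S_J|-W_1\sqrt r/J$.

*Proof:* See Appendix E, where the functions are constructed.

Let $W^{(n)}$ be the profile that repeats each entry of $W$ $n$ times. It describes the same network with $nJ$ groups. Define

$$\mathrm{SEQ}(W,r)=\inf_{n\ge1}\ \min_{\boldsymbol\lambda\in(0,\infty)^{nJ}}\Phi_{W^{(n)}}(\boldsymbol\lambda).$$

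*Theorem 4 (Exact limit of sparse sounding):* Consider $(\mathcal P_1)$.

(a) Every sparse scheme has $V\le\mathrm{SEQ}(W,r)+o_P(1)$.

(b) Algorithm 1 with $nJ$ groups and suitable steering functions is sparse and achieves

$$V\ge\mathrm{SEQ}(W,r)-\frac{W_1\sqrt r}{nJ}-o_P(1).$$

(c) For unit weights and every $r>0$,

$$\mathcal B(r)<\mathrm{SEQ}(1,r)<\mathcal A(r).$$

*Proof:* See Appendix F.

### C. Closing the Gap by Power Allocation

Under equal powers, no sparse scheme reaches the optimum. The conclusion changes when the powers can be chosen.

*Theorem 5 (Near-optimal joint design in one pass):* Consider $(\mathcal P_2)$ with $U(x)=x$, whose optimal value tends to $\mathcal A(r)$. For each $J$, there are a profile with $\frac1J\sum_jW_j^2=1$ and steering functions for which Algorithm 1 achieves at least

$$\mathcal A(r)-\sqrt{r/J}-o_P(1).$$

*Proof:* See Appendix G.

*Remark 3:* We have $t-t^2/2\le\frac{\sqrt\pi}2\operatorname{erf}(t)\le t$, and $\|\mathbf y\|_K$ is bounded by Lemma 1. Hence, for every $\epsilon>0$ and all sufficiently small $\gamma$, Algorithm 1 asymptotically attains a fraction $1-\epsilon$ of the largest $\sum_k\Xi_k$, for equal path losses and all devices active. It gives more power to the devices assigned first, although all devices are statistically identical.

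### D. Implementation and Complexity

Every vector is a scalar multiple of the sum of two unit-modulus vectors, so a sounding takes two RIS patterns. A complete estimate takes the $L$ Fourier patterns. Algorithm 1 therefore uses at most $2KM+KL$ noiseless pilots.

For a fixed number of groups, it performs $O(KM+KL)$ arithmetic operations and $O(L)$ evaluations of steering functions. These functions depend only on the profile and on $r$, so they can be prepared offline. If all channels are already known, computing the soundings takes $O(KML)$ operations, which is linear in the input size.

## V. Numerical Results and Analysis

The following values are evaluations of (2), not simulations. Put $I=\frac{\sqrt\pi}2e^{\lambda^2/4}(1+\operatorname{erf}(\lambda/2))$. Then $\mathbb Ee^{\lambda|Z|}=1+\lambda I$, and

$$\mathcal A=\frac\lambda2+\frac I{1+\lambda I},\qquad r=\lambda\mathcal A-\ln(1+\lambda I),\qquad\mathcal B=\frac{\sqrt\pi}2\,{}_1F_1(-\tfrac12;1;-r).$$

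| $\lambda^*$ | $r$ | Optimum $\mathcal A$ | AO value $\mathcal B$ | Loss of AO (dB) |
|---|---|---|---|---|
| 0.5 | 0.030 | 1.002 | 0.899 | 0.94 |
| 1 | 0.129 | 1.134 | 0.943 | 1.60 |
| 1.5 | 0.317 | 1.283 | 1.021 | 1.98 |
| 2 | 0.608 | 1.449 | 1.137 | 2.11 |
| 3 | 1.556 | 1.827 | 1.470 | 1.89 |

As $r\to0$, $\mathcal A=\sqrt\pi/2+\sqrt{(2-\pi/2)r}+O(r)$, whereas $\mathcal B=\sqrt\pi/2+O(r)$. In this limit AO collects a vanishing fraction of the benefit of sub-band assignment.

Our proofs neglect entropies of order $K$ against $K\ln M$. Convergence may therefore be slow, and the table should not be read as a prediction for small networks.

## VI. Conclusion

Under independent Rayleigh fading, we determined three large-system limits of the RIS-OFDMA design problem behind one-bit aggregation: the global optimum, the best value under sparse sounding, and the value of AO. For the equally weighted sum of amplitudes they are all different. Tapered powers bring a one-pass algorithm arbitrarily close to the optimum of the low-SNR problem.

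We have not determined the sparse-sounding limit for nonlinear objectives, or whether a polynomial-time algorithm with full channel knowledge can exceed $\mathrm{SEQ}$ for fixed weights. Correlated fading, direct links and achievability with noisy pilots also remain open.

## Appendix A: Proofs of Lemmas 1 and 2

The appendices use three standard facts.

- **(F1) Gaussian concentration** [14]. An $\ell$-Lipschitz function $F$ of a standard complex Gaussian vector satisfies $\ln\mathbb Ee^{\theta(F-\mathbb EF)}\le\theta^2\ell^2/4$.
- **(F2) Gibbs inequality** [14]. $\mathbb E_\mu g\le D(\mu\|\nu)+\ln\mathbb E_\nu e^g$.
- **(F3) Talagrand's inequality** [15]. Let $\mu$ have a positive density on $\mathbb C$, and let $\tau$ be the increasing triangular map from $\mathcal{CN}(0,1)$ to $\mu$. Then $\mathbb E|\tau(Z)-Z|^2\le D(\mu\|\mathcal{CN}(0,1))$.

For a given assignment, write $\mathbf a_k=\mathbf a_{k,\pi(k)}$. Exchanging maxima gives

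$$\max_{\boldsymbol\phi}V=\max_{|\omega_k|=1}\frac1L\Big\|\sum_k\frac{w_k\omega_k}{\sqrt K}\mathbf a_k\Big\|_1,\qquad\max_{\boldsymbol\phi}\|\mathbf y\|_K=\max_{\|\mathbf c\|=1}\frac1L\Big\|\sum_kc_k\mathbf a_k\Big\|_1.\tag{7}$$

Restricting the $\omega_k$ to $Q$-th roots of unity retains at least a fraction $\cos(\pi/Q)$ of the first maximum. Restricting $\mathbf c$ to an $\epsilon$-net of the sphere, of size at most $(3/\epsilon)^{2K}$, retains at least a fraction $1-\epsilon$ of the second. We also use

$$M(M-1)\cdots(M-t+1)\ge(M!)^{t/M}\ge(M/e)^t,\qquad t\le M.\tag{8}$$

*Lemma 1(a).* For fixed $\pi$ and $\mathbf c$, the vector $\sum_kc_k\mathbf a_k$ is distributed as $\mathbf Z$. Chernoff's bound at $\lambda^*=\lambda^*(r_K)$ gives

$$\mathbb P[\|\mathbf Z\|_1/L>\mathcal A(r_K)+\epsilon]\le M^{-K}e^{-\lambda^*\epsilon L}.$$

Sum over the assignments and the net.

*Lemma 1(b).* Given the past, $\xi_k^2$ is the maximum of $M-k+1$ independent unit exponentials. It has mean $\ln(M-k+1)+O(1)$ and bounded variance. By (8), $\frac1K\sum_k\ln\frac M{M-k+1}\le1$.

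*Lemma 2.* Since $|z|\ge\operatorname{Re}z$, we have $f_0(0)\ge\sum_j\lambda_jv_j/4$. Hence $\Phi_W\to\infty$ if some $\lambda_j$ tends to $0$ or $\infty$, and both minima exist.

By definition, $\mathcal E_j=\lambda_j\mathbb E[f_j(S_j)-f_{j-1}(S_{j-1})]$, which telescopes to the first identity in (4). Differentiating (3) shows that $\partial f_{j-1}(z)/\partial\lambda_j$ is $\lambda_j^{-2}$ times the relative entropy of step $j$ from state $z$. The earlier steps of the recursion average this derivative over the law of $S_{j-1}$. This gives the second identity. ■

By Lemma 1(a), any $O(1)$ devices contribute $o_P(1)$ to $V$. From now on we take all groups to have exactly $K/J$ devices.

## Appendix B: Proof of Theorem 1

Let $V^*$ be the optimal value of $(\mathcal P_1)$.

**Upper bound.** Drop injectivity and restrict the $\omega_k$ to $Q$-th roots of unity. Each group then has $e^{h}$ choices, where $h=(K/J)\ln(MQ)=L(r/J+o(1))$. Define

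$$\Psi_j(\mathbf s)=\max\Big\|\mathbf s+\sum_{k\text{ in groups }>j}\frac{w_k\omega_k}{\sqrt K}\mathbf a_k\Big\|_1,$$

with the maximum over the choices of those groups. We claim that, for $0<\theta\le\lambda_{j+1}$,

$$\frac1\theta\ln\mathbb Ee^{\theta\Psi_j(\mathbf s)}\le\sum_lf_j(s_l)+h\sum_{i>j}\frac1{\lambda_i}.\tag{9}$$

For $j=J$ this holds for every $\theta>0$. Suppose that it holds for $j$. It then applies with $\theta=\lambda_j$, because $\boldsymbol\lambda$ is nondecreasing. Each fixed choice for group $j$ contributes a vector $\sqrt{v_j}\mathbf Z$ that is independent of $\Psi_j$. Bounding the maximum by a sum gives

$$\mathbb Ee^{\lambda_j\Psi_{j-1}(\mathbf s)}\le e^h\,\mathbb Ee^{\lambda_j\Psi_j(\mathbf s+\sqrt{v_j}\mathbf Z)}.$$

With (3), this proves (9) for $j-1$ at $\theta=\lambda_j$. Jensen's inequality extends it to smaller $\theta$.

Take $j=0$ and $\mathbf s=\mathbf 0$, apply Markov's inequality, and let $Q\to\infty$. This gives $V^*\le\mathrm{OPT}+o_P(1)$.

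**Lower bound.** We plant a good assignment and show that planting hardly changes the law of the channels. The entropy estimate is of soft-covering type [16]. Combining such an estimate with concentration follows an idea of Frieze [17].

*Step 1: Optimality conditions.* Let $\boldsymbol\lambda$ minimize $\Phi_W$ over nondecreasing sequences. A *run* is a maximal interval $[a,b]$ of indices on which $\lambda_j$ is constant. We may slightly lower any initial part of a run, or slightly raise a whole run, without violating monotonicity. By (4),

$$\sum_{j=a}^i(\mathcal E_j-r/J)\le0\quad(a\le i\le b),\qquad\text{with equality for }i=b.\tag{10}$$

In particular, $\mathbb E|S_J|=\Phi_W(\boldsymbol\lambda)=\mathrm{OPT}$.

*Step 2: A law for one RIS element.* For $\boldsymbol\xi\in\mathbb C^K$, put $S_j=K^{-1/2}\sum_{k\text{ in groups }\le j}w_k\xi_k$. Let $\mu$ have density

$$q(\boldsymbol\xi)=\prod_je^{\lambda_j(f_j(S_j)-f_{j-1}(S_{j-1}))}$$

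with respect to the standard Gaussian law. Under $\mu$, $(S_j)$ is the tilted chain. For a set $\mathcal T$ of devices, let $q_{\mathcal T}$ be the marginal density of $\boldsymbol\xi_{\mathcal T}$, and put $D_{\mathcal T}=\mathbb E_\mu\ln q_{\mathcal T}$. We claim that

$$D_{\mathcal T}\le r|\mathcal T|/K.\tag{11}$$

Relative to a product reference law, conditioning on more variables increases conditional relative entropy. By the chain rule, it therefore suffices to prove (11) for a subset of one run $[a,b]$, conditionally on all earlier runs.

The conditional density of that run is $e^{\lambda_a(f_b(S_b)-f_{a-1}(S_{a-1}))}$. It depends on the variables of the run only through their weighted sum. Under the reference law, realize that sum as the endpoint of a complex Brownian motion. The marginal density on $\mathcal T$ is then the conditional expectation of the density at time $\frac1K\sum_{k\in\mathcal T}w_k^2$. By Jensen's inequality, its relative entropy is a nondecreasing function of this time. Since the weights are sorted, the first $i$ devices of the run have the largest relative entropy among subsets of size $i$. Call it $\Delta(i)$.

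At group boundaries, $\Delta(i)\le ri/K$ by (10). Within a group the variables are exchangeable, and conditioning increases relative entropy. Hence the increments of $\Delta$ are nondecreasing within each group. By convexity, $\Delta(i)\le ri/K$ for all $i$, which proves (11).

*Step 3: Planting.* Let $\mathbb P_0$ be the law in Assumption 1. Under $\mathbb P_1$, draw a uniform assignment $\pi$. For each $l$ independently, draw the $l$-th entries of its $K$ links from $\mu$. All other links stay Gaussian.

The likelihood ratio of the channels is the average over assignments $\pi'$ of $\prod_lq((a_{k,\pi'(k),l})_k)$. Condition on $\pi$ and its links. If $\pi'$ agrees with $\pi$ exactly on $\mathcal T$, its term has conditional mean $e^{\imath_{\mathcal T}}$. Here $\imath_{\mathcal T}$ is the sum over $l$ of $\ln q_{\mathcal T}$ at the planted entries. By (8), such $\pi'$ form a fraction at most $(e/M)^{|\mathcal T|}$ of all assignments. Jensen's inequality gives

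$$D(\mathbb P_1\|\mathbb P_0)\le K\ln(2e)+\mathbb E\max_{\mathcal T}\big(\imath_{\mathcal T}-|\mathcal T|\ln M\big).\tag{12}$$

We have $\mathbb E_\mu q_{\mathcal T}^{-1}=1$ and $\mathbb E_\mu q_{\mathcal T}\le\mathbb E_\mu q$. The last quantity is finite, since the $f_j$ are Lipschitz, and it does not depend on $K$. Thus $\mathbb E_\mu e^{|\ln q_{\mathcal T}|}$ is uniformly bounded. Taylor's formula gives

$$\ln\mathbb Ee^{\theta(\imath_{\mathcal T}-LD_{\mathcal T})}\le CL\theta^2,\qquad0<\theta\le\tfrac12.$$

There are $2^K$ subsets, so taking $\theta=\sqrt{K/L}$ yields $\mathbb E\max_{\mathcal T}(\imath_{\mathcal T}-LD_{\mathcal T})=O(\sqrt{KL})=o(L)$. By (11), $LD_{\mathcal T}\le|\mathcal T|\ln M+o(L)$ uniformly in $\mathcal T$. Hence (12) is $o(L)$.

*Step 4: Removing the planting.* By (7), $\mathbb E_1V^*\ge\mathbb E|S_J|=\mathrm{OPT}$. The function $V^*$ is $W_1/\sqrt L$-Lipschitz in the channels. Facts (F1) and (F2) give

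$$\mathbb E_1V^*-\mathbb E_0V^*\le W_1\sqrt{D(\mathbb P_1\|\mathbb P_0)/L}=o(1).$$

By (F1), $V^*$ concentrates under $\mathbb P_0$, which completes the proof. ■

## Appendix C: Proof of Theorem 2

By the Jensen and Cauchy–Schwarz inequalities, the objective of $(\mathcal P_2)$ is at most $U(\|\mathbf y\|_K)$. Lemma 1(a) gives the upper bound.

Theorem 1 with unit weights gives a design with $\frac1K\sum_ky_k=\mathcal A(r)+o_P(1)$. Since also $\|\mathbf y\|_K\le\mathcal A(r)+o_P(1)$, we have $\mathbf y\approx\mathcal A(r)$. The choice $\mathbf w=1$ attains the bound.

For (5), note that a set of $xK$ devices is an instance with parameters $(xr,\gamma/x^2)$. Selecting a fixed set of that size gives the lower bound.

For the upper bound, fix $x_0>0$. A set with $x<x_0$ has $1/(\sqrt K b_{\rm RIS})\le\sqrt{x_0}$, because $\Xi_k\le1$. For each other set, the bound in Lemma 1(a) fails with probability at most $e^{-cL}$, where $c>0$ depends only on $x_0$, $r$ and $\epsilon$. There are at most $2^K=e^{o(L)}$ sets. Take a union bound, then let $\epsilon\to0$ and $x_0\to0$. ■

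## Appendix D: Proof of Theorem 3

We begin with facts about adaptive sounding that are also used in Appendix F.

To *open* a link means to reveal its whole vector. By Gram–Schmidt, the sounding vectors used on a link before it is opened can be taken orthonormal. Let $\mathbf P_e$ project onto their span, and put

$$\mathbf d_e=\mathbf P_e\mathbf a_e,\qquad\mathbf n_e=\mathbf a_e-\mathbf d_e.$$

By induction on the steps, given the history, the unobserved parts of the unopened links are independent standard Gaussians on the corresponding orthogonal complements. In particular, each new response is a fresh $\mathcal{CN}(0,1)$ variable. We index opened links by their order of opening. For indices that are never reached, we set $\mathbf d_i=\mathbf n_i=\mathbf 0$ and $\mathbf P_i=\mathbf I$.

*Lemma 4:* Let $\mathbf x$ be known before opening number $i_0+1$. Let the finitely many coefficients $c_i$, $i>i_0$, be deterministic with $\sum_i|c_i|^2\le v$. Let $F(\mathbf s)=\frac1L\sum_lf(s_l)$, with $f$ convex and 1-Lipschitz. Then

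$$\mathbb P\Big[F\Big(\mathbf x+\sum_{i>i_0}c_i\mathbf n_i\Big)>\mathbb E_{\mathbf Z}F(\mathbf x+\sqrt v\mathbf Z)+\epsilon\Big]\le e^{-L\epsilon^2/v}.$$

*Proof:* Let the $\mathbf g_i$ be standard Gaussian vectors independent of everything else. The vectors $\mathbf n_i+\mathbf P_i\mathbf g_i$, $i>i_0$, are independent standard Gaussians and are independent of $\mathbf x$. Given the whole execution, $\sum_ic_i\mathbf P_i\mathbf g_i$ has mean zero. Add one more independent Gaussian vector to bring the variance up to $v$. For $\theta>0$, the function $e^{\theta F}$ is convex, so its conditional mean given $\mathbf x$ is at most $\mathbb E_{\mathbf Z}e^{\theta F(\mathbf x+\sqrt v\mathbf Z)}$. Now apply (F1) and Chernoff's bound. ■

AO can be executed by sounding every link with the current phases in each sweep and opening the assigned links. Write $\mathcal B=\mathcal B(r)$. Strict Jensen's inequality gives $\mathcal B>\sqrt r$. We need three observations.

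*(i) Unopened links are weak.* Each $\mathbf d_e$ comes from at most $T$ responses, so $\mathbb Ee^{\theta\|\mathbf d_e\|^2}\le(1-\theta)^{-T}$ for $0<\theta<1$. Hence $\mathbb E(\max_m\|\mathbf d_{k,m}\|^2-\theta^{-1}\ln M)_+=O(1)$. Define

$$z_k^2=\max\Big\{r,\ \frac KL\max_m\|\mathbf d_{k,m}\|^2\Big\}.$$

Letting $\theta\to1$ shows that $\mathbf z\approx\sqrt r$. At each assignment step, every unopened link of device $k$ has amplitude at most $z_k$.

*(ii) Rigidity.* Let $a>0$. Suppose that $\|\mathbf y\|_K\le a+o_P(1)$ and that the objective is at least $U(a)-o_P(1)$. Jensen's inequality gives $\frac1K\sum_kw_ky_k\ge a-o_P(1)$. Expanding $\|\mathbf y-a\mathbf w\|_K^2$ shows that $\mathbf y\approx a\mathbf w$.

*(iii) Opened links have bounded total gain.* If the set $\Lambda$ of links opened so far has size $K+o_P(K)$, then

$$\max_{\boldsymbol\phi}\frac1K\sum_{e\in\Lambda}y_e^2\le\mathcal B^2+o_P(1).\tag{13}$$

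To prove this, fix a unit vector $\mathbf c\in\mathbb C^{TK}$ indexed by opening order. The vector $\sum_{i\le K}c_i\mathbf d_i$ is known before the first opening. It equals $x\boldsymbol\phi^0$ with $|x|\le\|\mathbf z\|_K$. The function $\mathbb E|x+Z|$ increases with $|x|$. Lemma 4 and a net of size $e^{O(K)}$ therefore give, uniformly in $\mathbf c$,

$$\frac1L\Big\|\sum_{i\le K}c_i\mathbf d_i+\sum_ic_i\mathbf n_i\Big\|_1\le\mathcal B+o_P(1).$$

For $\mathbf c$ supported on $\Lambda$, the remaining terms $c_i\mathbf d_i$ contribute at most $(\sum_{K<i\le|\Lambda|}\|\mathbf d_i\|^2/L)^{1/2}$. This is $o_P(1)$, since there are $o_P(K)$ such links, at most $T$ per device, and $\mathbf z\approx\sqrt r$. The duality in (7) now gives (13).

**First sweep.** By Lemma 1(b), the greedy assignment has $\mathbf y\approx\sqrt r$. The optimal assignment does at least as well and satisfies $\mathbf y\le\mathbf z$. Since $U$ is strictly increasing, it also has $\mathbf y\approx\sqrt r$. By (ii), the power step returns $\mathbf w\approx1$.

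Choose $\omega_k$ so that $\omega_k\boldsymbol\phi^{0H}\mathbf a_k\ge0$. Then $K^{-1/2}\sum_k\omega_k\mathbf a_k$ equals $(\sqrt r+o_P(1))\boldsymbol\phi^0$ plus a standard Gaussian vector orthogonal to $\boldsymbol\phi^0$. Its $\ell_1$ norm is $L(\mathcal B+o_P(1))$. By (7), some phase vector has mean amplitude at least $\mathcal B-o_P(1)$, and by (13) it has $\mathbf y\approx\mathcal B$. The phase step therefore reaches at least $U(\mathcal B)-o_P(1)$. By (13) and (ii), its output has $\mathbf y\approx\mathcal B$.

**Later sweeps.** Suppose that $\mathbf w\approx1$, $\mathbf y\approx\mathcal B$ and $|\Lambda|=K+o_P(K)$. The assigned links exhaust the bound (13). Hence the opened but unassigned links have $\frac1K\sum y_e^2=o_P(1)$. Together with (i), every alternative link of device $k$ has amplitude at most $z'_k$, where $\mathbf z'\approx\sqrt r$.

If a fraction $\alpha$ of the devices changes sub-band, the objective changes by at most

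$$\alpha\big(U(\sqrt r)-U(\mathcal B)\big)+o_P(1).$$

The assignment step cannot decrease the objective, so $\alpha=o_P(1)$. Thus $|\Lambda|=K+o_P(K)$ and $\mathbf y\approx\mathcal B$ still hold. By (ii), the power step returns $\mathbf w\approx1$. By (13) and (ii), the phase step returns $\mathbf y\approx\mathcal B$. Induction over the $T$ sweeps completes the proof. ■

## Appendix E: Proof of Lemma 3

(a) In group $j$, the choices and the phases $\omega_k$ depend on that group's channels only through their components along $\mathbf u$. Hence $\mathbf G_j$ is exactly $\mathcal{CN}(\mathbf 0,\mathbf I_L)$ and is independent of the past. The tuples $(\varsigma_l,G_{1,l},\dots,G_{J,l})$ are therefore independent and identically distributed.

By the law of large numbers, $\|\mathbf b_j\|=\sqrt{rL/J}\,(1+o_P(1))$. By Lemma 1(b),

$$\mathbf u^H\mathbf X_j=\sqrt{K\ln M/J}\,(1+o_P(1))=\sqrt{rL/J}\,(1+o_P(1)).$$

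Consequently, $\mathbf X_j-\mathbf G_j-\mathbf b_j=(\mathbf u^H\mathbf X_j-\zeta_j-\|\mathbf b_j\|)\mathbf u$ has norm $o_P(\sqrt L)$. The output satisfies $V\ge\frac1L\|\sum_j\sqrt{v_j}\mathbf X_j\|_1$. The law of large numbers gives (6).

(b) Generate the tilted chain by $Z_j=\tau_j(G_j;S_{j-1})$, where $\tau_j$ is the triangular map onto the conditional law of $Z_j$. By (F3), $\delta_j=Z_j-G_j$ satisfies $\mathbb E|\delta_j|^2\le r/J$.

The shift $\delta_j$ depends on $G_j$, so we apply it one group later. Put $\delta_0=0$ and

$$b_j=\delta_{j-1}+\varsigma\sqrt{r/J-\mathbb E|\delta_{j-1}|^2}.$$

These are steering functions. By Jensen's inequality, deleting the terms in $\varsigma$ cannot increase the expectation in (6). With $W_{J+1}=0$,

$$S_J-\sum_j\sqrt{v_j}(G_j+\delta_{j-1})=\frac1{\sqrt J}\sum_j(W_j-W_{j+1})\delta_j.$$

The mean modulus of the right side is at most $W_1\sqrt r/J$. ■

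## Appendix F: Proof of Theorem 4

**(a)** Repeating the entries of both $W$ and $\boldsymbol\lambda$ leaves $\Phi$ unchanged. It therefore suffices to prove, for every profile and every $\boldsymbol\lambda$, that

$$V\le\Phi_W(\boldsymbol\lambda)+W_1\sqrt r/J+o_P(1).\tag{14}$$

Assume $T\ge1$. Open a link just before its $(T+1)$-th sounding, and open all remaining assigned links at the end. At most $H+K$ links are opened. We bound the first expression in (7) with the $\omega_k$ restricted to $Q$-th roots of unity, and let $Q\to\infty$ at the end.

*Step 1: The sounded parts.* Fix $s\ge1$ links of distinct devices and a phase $\omega_e$ for each. Put $\mathbf Y=\sum_e\omega_e\mathbf d_e$ and $\boldsymbol\Sigma=\sum_e\mathbf P_e$. Then $\boldsymbol\Sigma\preceq s\mathbf I$ and $\operatorname{tr}\boldsymbol\Sigma\le sT$. Since the responses are fresh Gaussians,

$$\mathbb E\exp\big(2\operatorname{Re}\boldsymbol\theta^H\mathbf Y-\boldsymbol\theta^H\boldsymbol\Sigma\boldsymbol\theta\big)=1\qquad\text{for all }\boldsymbol\theta\in\mathbb C^L.$$

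We apply the method of mixtures [18]. Let $\eta=\sqrt{T/L}=o(1)$, and average over $\boldsymbol\theta\sim\mathcal{CN}(\mathbf 0,(\eta s)^{-1}\mathbf I)$. This gives

$$\mathbb E\,\frac{\exp\big(\mathbf Y^H(\eta s\mathbf I+\boldsymbol\Sigma)^{-1}\mathbf Y\big)}{\det(\mathbf I+\boldsymbol\Sigma/(\eta s))}=1.$$

The logarithm of the determinant is at most $T/\eta=\eta L$. Hence

$$\mathbb P\big[\|\mathbf Y\|^2>(1+\eta)s(\eta L+x)\big]\le e^{-x}.$$

Take $x=s\ln M+K\ln(4Q)$, and sum over all sets of devices and all their sub-bands and phases. With probability at least $1-2^{-K}$, all of them satisfy $\|\mathbf Y\|/\sqrt{KL}\le\sqrt r\,s/K+o(1)$. Splitting a set into its at most $J$ weight classes gives

$$\frac1{\sqrt L}\Big\|\sum_{k\in\mathcal T}\frac{w_k\omega_k}{\sqrt K}\mathbf d_{k,\pi(k)}\Big\|\le\frac{\sqrt r}K\sum_{k\in\mathcal T}w_k+o(1),\tag{15}$$

uniformly in $\mathcal T$, $\pi$ and the phases.

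*Step 2: Ordering the terms.* The vector in (7) has the form $\sum_ic_i(\mathbf d_i+\mathbf n_i)$, indexed by opening order. The *pattern* $\mathbf c$ has $K$ nonzero entries, which are the numbers $w_k\omega_k/\sqrt K$ in some order. The number of patterns is at most

$$\binom{H+K}K(JQ)^K=e^{o(L)}.$$

Fix a pattern and renumber its support $1,\dots,K$ in opening order, so that $w_i=\sqrt K|c_i|$. Define two sequences of cut points, with $\nu_0=\kappa_0=0$ and $\kappa_{J+1}=K$. For $1\le j\le J$:

- $\nu_j$ is the length of the shortest initial segment with $\frac1K\sum w_i^2\ge v_1+\dots+v_j$.
- $\kappa_j$ is the length of the longest initial segment with $\frac1K\sum w_i\le(W_2+\dots+W_j)/J$. In particular, $\kappa_1=0$.

We claim that $\kappa_j\le\nu_{j-1}$. The first $\kappa_j$ weights have sum at most $\frac KJ(W_1+\dots+W_{j-1})$, which is the sum of the $(j-1)K/J$ largest weights. Under this constraint on the sum, the sum of squares is maximized by those largest weights. Hence $\frac1K\sum_{i\le\kappa_j}w_i^2\le v_1+\dots+v_{j-1}$, and the claim follows.

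Put $\mathbf S_0=\mathbf 0$ and

$$\mathbf D_j=\sum_{\kappa_{j-1}<i\le\kappa_j}c_i\mathbf d_i,\qquad\mathbf N_j=\sum_{\nu_{j-1}<i\le\nu_j}c_i\mathbf n_i,\qquad\mathbf S_j=\mathbf S_{j-1}+\mathbf D_j+\mathbf N_j.$$

The full vector is $\mathbf S_J+\mathbf D_{J+1}$. By the claim, $\mathbf S_{j-1}+\mathbf D_j$ is known before any link in $\mathbf N_j$ is opened.

*Step 3: The unsounded parts.* Let $F_j(\mathbf s)=\frac1L\sum_lf_j(s_l)$. The coefficients in $\mathbf N_j$ have squared sum $v_j+O(1/K)$. By Lemma 4 and a union bound, all patterns simultaneously satisfy

$$F_j(\mathbf S_j)\le\mathbb E_{\mathbf Z}F_j(\mathbf S_{j-1}+\mathbf D_j+\sqrt{v_j}\mathbf Z)+o_P(1).$$

Fact (F2), applied to a shifted Gaussian, gives $\mathbb Ef_j(s+d+\sqrt{v_j}Z)\le f_{j-1}(s)+|d|^2/(\lambda_jv_j)$. Therefore

$$F_j(\mathbf S_j)\le F_{j-1}(\mathbf S_{j-1})+\frac{\|\mathbf D_j\|^2}{L\lambda_jv_j}+o_P(1).$$

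For the pattern that actually occurs, (15) gives $\|\mathbf D_j\|^2/L\le rv_j/J+o(1)$ for $j\le J$. It also gives $\|\mathbf D_{J+1}\|/\sqrt L\le W_1\sqrt r/J+o(1)$. Summing over $j$ and using the triangle inequality for $\mathbf D_{J+1}$ proves (14).

**(b)** At an unconstrained minimizer of $\Phi_{W^{(n)}}$, (4) gives $\mathcal E_j=r/(nJ)$ for every $j$. Hence $\mathbb E|S_{nJ}|=\min\Phi_{W^{(n)}}\ge\mathrm{SEQ}$, and Lemma 3 applies. The algorithm is sparse with $T=2$ and $H=K$.

**(c)** Take $W=(1,1)$ and $\boldsymbol\lambda=(\lambda^*,\lambda^*)$, so that $\Phi_W=\mathcal A(r)$. The pair $(Z_1,Z_2)$ has density proportional to $e^{\lambda^*|z_1+z_2|/\sqrt2}$ with respect to the Gaussian law. This density is symmetric and is not a product. Hence $\mathcal E_2-\mathcal E_1=I(Z_1;Z_2)>0$. By (4), the gradient of $\Phi_W$ is nonzero, so $\mathrm{SEQ}(1,r)<\mathcal A(r)$.

For the other inequality, the steering functions $b_1=b_2=\sqrt{r/2}$ give the value $\mathcal B(r)$ in (6). Replace $b_2$ by $\sqrt{r/2}\,(G_1+b_1)/|G_1+b_1|$. Almost surely, this strictly increases $|G_1+b_1+b_2|$. Since $\mathbb E|x+G_2|$ strictly increases with $|x|$, the value in (6) now exceeds $\mathcal B(r)$. By Lemma 3(a) and part (a), it is at most $\mathrm{SEQ}(1,r)$. ■

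## Appendix G: Proof of Theorem 5

Let $B_s$ be a complex Brownian motion with $\mathbb E|B_s|^2=s$. For $0\le s\le1$, put

$$m_s=\frac{\mathbb E[e^{\lambda^*|B_1|}\mid B_s]}{\mathbb Ee^{\lambda^*|B_1|}},\qquad\Delta(s)=\mathbb E[m_s\ln m_s].$$

The function $\Delta$ is continuous by dominated convergence and nondecreasing by Jensen's inequality. It has $\Delta(0)=0$, and $\Delta(1)=r$ by (4) with one group.

On any uniform grid, the increments of $B$ are exchangeable under the density $m_1$. As in Step 2 of Appendix B, the increments of $\Delta$ on that grid are nondecreasing. Hence $\Delta$ is convex.

Choose $0=s_0<s_1<\dots<s_J=1$ with $\Delta(s_j)=rj/J$, and set

$$W_j=\sqrt{J(s_j-s_{j-1})}.$$

By convexity, $W_1\ge\dots\ge W_J$. Also $\frac1J\sum_jW_j^2=1$, so $W_1\le\sqrt J$.

For this profile, take $\lambda_j=\lambda^*$ for all $j$. The tilted chain has $\mathcal E_j=\Delta(s_j)-\Delta(s_{j-1})=r/J$, and (4) gives $\mathbb E|S_J|=\mathcal A(r)$. By Lemma 3, Algorithm 1 achieves at least

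$$\mathcal A(r)-W_1\sqrt r/J-o_P(1)\ \ge\ \mathcal A(r)-\sqrt{r/J}-o_P(1).\qquad\blacksquare$$
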